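# Optimisation with Parametric Uncertainty: When One ADMM Iteration per Measurement Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the data of a convex problem are estimated from a stream of measurements, one can either re-solve the problem after each measurement or perform a single iteration of the Alternating Direction Method of Multipliers (ADMM). We give conditions under which the second option loses nothing to first order. We assume a non-empty bounded set of primal-dual solutions, a regular dependence on the parameter, and an estimator whose increments behave like those of a sample mean. After $k$ measurements, the residual of the last iterate and its objective gap to the exactly re-solved problem are then $O(k^{-1/2})$ in probability. They are $o(k^{-1/2})$, and so negligible on the statistical scale, if the parameter dependence is conservative (as for linearly parametrised costs and polyhedral right-hand sides), or if either the primal or the dual solution is unique. No strong convexity, error bound, strict complementarity or tuning is needed. The $o(k^{-1/2})$ bound can fail when a constraint matrix is estimated and neither solution is unique. It can also fail for deterministic estimates whose errors and increments have the same order as those of a sample mean.

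*Keywords:* Convex optimisation, ADMM, parameter estimation, asymptotic efficiency, martingales.

## 1. INTRODUCTION

Demands, prices and plant models often have to be identified while the decisions that depend on them are being computed. The natural benchmark is to solve the problem exactly whenever the estimate changes, but a real-time system may have time for only one solver iteration per measurement. This paper asks how much accuracy is lost as a result.

We study the family of problems

$$\mathrm{opt}(p):=\inf_{x,z}\ \{f_p(x)+g_p(z)\mid x=z\},\tag{1}$$

where $f_p,g_p:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex. The parameter $p$ lies in a compact convex set $\mathcal P\subset\mathbb R^m$. Its true value $\bar p\in\operatorname{int}\mathcal P$ is unknown, and an estimate $p^k=\bar p+\delta^k\in\mathcal P$ is available at time $k$.

Pan and Cannon (2023) propose ADMM with parametric uncertainty (ADMM-PU), which uses $p^k$ in the $k$th iteration. They treat a fixed $g$ and

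$$f_p(x)=\tfrac12x^\top Qx+c^\top x+\mathcal I_{\{Ax\le b+Dp\}}(x),\qquad Q\succeq0,\tag{2}$$

and prove convergence when $\sum_k\|\delta^k\|<\infty$. Summability is the classical condition for inexact splitting (Eckstein and Bertsekas, 1992), but it excludes the sample mean, whose error has order $k^{-1/2}$. Their simulation with a sample mean nevertheless shows the objective following $\mathrm{opt}(p^k)$.

Simultaneous learning and optimisation is also studied under the name of misspecified optimisation. Jiang and Shanbhag (2016) couple two stochastic approximation schemes. Aybat et al. (2022) and Dey et al. (2026) use augmented Lagrangian methods, the latter obtaining ergodic rates under summable learning errors. Dall'Anese et al. (2019) bound the residuals of time-varying fixed point iterations in terms of the size of the drift and the errors. These bounds do not show that optimisation error is negligible beside a statistical error of order $k^{-1/2}$.

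Bravo and Cominetti (2024) analyse fixed point iterations with noisy evaluations of a non-expansive map. In that model, Yang et al. (2026) obtain a last-iterate residual of order $K^{-1/2}\log K$, using inertia and a schedule that depends on the horizon $K$.

Online methods that match the limit distribution of the exactly solved empirical problem go back to Polyak and Juditsky (1992). Duchi and Ruan (2021) and Davis et al. (2023) treat constraints. For nonlinear programs, the latter assume linearly independent active gradients, strict complementarity and strong second-order sufficiency. These works use stochastic oracles rather than a parametric model, so they neither contain our results nor are contained in them.

Without such conditions there is little room to spare. Even with exact data, the general bound on the ADMM residual is $o(k^{-1/2})$, and its exponent is sharp in Hilbert space (Davis and Yin, 2016). Meanwhile a sample mean moves by about $1/k$ per step, so its path between times $k$ and $2k$ has length of order one.

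We prove that the noise-free rate survives, in probability, relative to the moving problem. The assumptions are a bounded saddle point set, regular parameter dependence and nearly martingale estimator increments, together with conservative dependence or uniqueness of either the primal or the dual solution (Theorem 4). In particular, the result covers (2) with an arbitrary convex $g$, a bounded saddle point set and the sample mean of bounded measurements with non-singular covariance. The objective of ADMM-PU then has the same limit distribution as exact re-solving (Corollary 5). Section 4 shows how the conclusion can fail outside these conditions.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathcal I_{\mathcal C}$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere. The indicator of an event is $\mathbf 1\{\cdot\}$. We write $X_k=O_P(a_k)$ if $\lim_{M\to\infty}\limsup_k\mathbb P(|X_k|>Ma_k)=0$, and $X_k=o_P(a_k)$ if $X_k/a_k\to0$ in probability. Convergence in distribution is denoted $\Rightarrow$. When two points are compared, $\Delta$ denotes the value of a quantity at the second minus its value at the first. The constant $C$ may change from line to line and never depends on a time index.

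## 2. PROBLEM FORMULATION

Fix any $\gamma>0$ and any $v^1\in\mathbb R^n$. Let $\mathbf{prox}_{\gamma h}(y)$ be the minimiser of $\gamma h(x)+\frac12\|x-y\|^2$. In Douglas-Rachford form, ADMM-PU is

$$\begin{aligned}
z^k&=\mathbf{prox}_{\gamma g_{p^k}}(v^k), & y^k&=2z^k-v^k,\\
x^k&=\mathbf{prox}_{\gamma f_{p^k}}(y^k), & v^{k+1}&=v^k+x^k-z^k.
\end{aligned}\tag{3}$$

The residual, multiplier and objective are

$$d^k=x^k-z^k,\qquad \lambda^k=(v^k-z^k)/\gamma,\qquad \mathrm{obj}^k=f_{p^k}(x^k)+g_{p^k}(z^k).$$

The optimality conditions of the proximal steps give

$$\lambda^k\in\partial g_{p^k}(z^k),\qquad -\lambda^k-d^k/\gamma\in\partial f_{p^k}(x^k),\tag{4}$$

so $d^k$ measures both primal and dual infeasibility.

Write (3) as $v^{k+1}=T_{p^k}v^k$ and set $d(v,p)=T_pv-v$. Each $T_p$ is firmly non-expansive. Its fixed points are the vectors $x+\gamma\lambda$ for which $(x,\lambda)$ is a saddle point, meaning that $\lambda\in\partial g_p(x)$ and $-\lambda\in\partial f_p(x)$ (Bauschke and Combettes, 2017). We denote the saddle point set at $\bar p$ by $\mathcal X^*\times\Lambda^*$, and put $F=\mathbf{Fix}(T_{\bar p})$.

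We next specify how the functions may depend on $p$. For a family $(h_p)_{p\in\mathcal P}$ of closed proper convex functions and $w=(y,p)$, let

$$\xi(w)=\mathbf{prox}_{\gamma h_p}(y),\qquad \sigma(w)=y-\xi(w)\in\gamma\partial h_p(\xi(w)).$$

For fixed $p$, monotonicity gives $\langle\Delta\sigma,\Delta\xi\rangle\ge0$. The following definition describes the correction needed when $p$ changes.

**Definition.** The family is *regular* if $\xi$ is Lipschitz on bounded sets and there is a map $\omega$ with $\omega(w,w)=0$ such that:

(a) for all $w,w'\in\mathbb R^n\times\mathcal P$,

$$\langle\Delta\sigma,\Delta\xi\rangle+\langle\Delta p,\omega(w,w')\rangle\ge0;\tag{5}$$

(b) there are finitely many hyperplanes in $\mathbb R^m$, called *walls*, such that $\omega$ is Lipschitz on bounded subsets of $(\mathbb R^n\times(U\cap\mathcal P))^2$ for every component $U$ of the complement of the walls.

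A regular family is *conservative* if one can take $\omega(w,w')=\mu(w')-\mu(w)$, where $\mu$ is Borel and bounded on bounded sets.

The walls allow constraint multipliers to jump at degenerate parameter values. The true value $\bar p$ may lie on a wall.

## 3. ADMM WITH STATISTICAL PARAMETER ESTIMATES

We first check that the usual parametric models are regular.

**Lemma 1.** The following families are regular and conservative:

(a) the family (2), provided its constraints are feasible for each $p\in\mathcal P$;

(b) $h_p(x)=h_0(x-Dp)$, for any closed proper convex $h_0$;

(c) $h_p(x)=h_0(x)+p^\top\phi(x)$, where $\phi:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz and each $h_p$ is closed, proper and convex.

The following family is regular:

(d) $h_p(x)=\frac12x^\top Q(p)x+c(p)^\top x+\mathcal I_{\{A(p)x=b(p)\}}(x)$, where the data are $C^2$ near $\mathcal P$, and $Q(p)\succeq0$ and $A(p)$ has full row rank on $\mathcal P$.

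Families (b)-(d) need no walls.

*Proof.* (a) The proximal problem is a strictly convex multi-parametric quadratic program. Its solution $\xi$ is continuous and piecewise affine (Bemporad et al., 2002), hence Lipschitz. Let $J(w)$ be the active set. There is a multiplier $\nu(w)\ge0$, supported on $J(w)$, with

$$\sigma/\gamma-Q\xi-c=A^\top\nu.$$

By Carathéodory's theorem we may take the rows of $A$ in its support to be linearly independent. Choosing the first such support in a fixed ordering makes $\nu$ Borel and bounded on bounded sets. Complementarity gives $\langle\Delta\nu,A\Delta\xi-D\Delta p\rangle\ge0$. Since $Q\succeq0$, (5) holds with $\mu=-\gamma D^\top\nu$.

Call an index set $J$ *bad* if some vector $\zeta$ supported on $J$ has $A^\top\zeta=0$ and $D^\top\zeta\ne0$. For each bad set fix one such $\zeta$, and take $\{p\mid\zeta^\top(b+Dp)=0\}$ as a wall. If $J(w)$ is bad, then $\zeta^\top(b+Dp)=\zeta^\top A\xi=0$, so $p$ lies on that wall.

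If $J$ is not bad, there is a matrix $N_J$ with $D^\top\zeta=N_JA^\top\zeta$ for all $\zeta$ supported on $J$. Suppose that $p$ is on no wall and $w'$ is close to $w$. Then $J(w')\subseteq J(w)$, so

$$\mu(w')=-N_{J(w)}\big(\sigma(w')-\gamma Q\xi(w')-\gamma c\big).$$

Thus $\mu$ is locally Lipschitz off the walls, with a uniform constant. It is therefore Lipschitz on each convex set $\mathbb R^n\times(U\cap\mathcal P)$.

(b) Here $\xi=Dp+\mathbf{prox}_{\gamma h_0}(y-Dp)$, and monotonicity of $\partial h_0$ gives $\langle\Delta\sigma,\Delta\xi-D\Delta p\rangle\ge0$. Take $\mu=-D^\top\sigma$.

(c) Adding the two subgradient inequalities gives

$$\langle\Delta\sigma,\Delta\xi\rangle\ge\gamma\langle\Delta p,\phi(\xi(w'))-\phi(\xi(w))\rangle,$$

which is (5) with $\mu=-\gamma\phi\circ\xi$. On the unit sphere about $\xi(w)$, the proximal objective exceeds its value at the centre by at least $1/2$. The excess stays positive for $w'$ near $w$, so convexity places $\xi(w')$ inside the sphere. Hence $\xi$ is bounded on bounded sets. On such sets, the displayed inequality with $y'=y$ gives $\|\Delta\xi\|^2\le C\|\Delta p\|\|\Delta\xi\|$. Since $\xi$ is also non-expansive in $y$, both $\xi$ and $\mu$ are Lipschitz on bounded sets.

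(d) The map $\xi$ is obtained from a non-singular linear system with $C^2$ coefficients, so it is $C^2$. Put $B=\int_0^1\partial_p\xi(y',p+t\Delta p)\,dt$. Monotonicity between $(y,p)$ and $(y',p)$ gives

$$\langle\Delta\sigma+B\Delta p,\ \Delta\xi-B\Delta p\rangle\ge0.$$

Take $\omega=B^\top(\Delta\xi-\Delta\sigma)$. □

Case (b) with $D=0$ admits any function that does not depend on $p$. Case (d) covers conic programs with estimated data, when $g$ is the indicator of the cone. It also covers finite-horizon linear-quadratic control with an estimated plant, when $g$ carries the state and input constraints.

**Assumption 1.** The families $f$ and $g$ are regular, and $\mathcal X^*\times\Lambda^*$ is non-empty and bounded.

The condition on saddle points holds, for example, if the true problem has a non-empty bounded solution set and $0\in\operatorname{int}(\operatorname{dom}f_{\bar p}-\operatorname{dom}g_{\bar p})$. From now on, a wall means a wall of either family.

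**Assumption 2.** The estimates $p^k\in\mathcal P$ are adapted to a filtration $(\mathcal F_k)$ and converge almost surely to $\bar p$. For every $\epsilon>0$ there are constants $k_0,C$ and an adapted sequence $(q^k)_{k\ge k_0}$ such that

$$\mathbb P(q^k=p^k\text{ for all }k\ge k_0)\ge1-\epsilon,$$

and the increments $e^k=q^{k+1}-q^k$ satisfy:

(a) $\mathbb E\|e^k\|^2\le Ck^{-2}$;

(b) $\mathbb E\|\bar e^k\|^2\le Ck^{-3}$, where $\bar e^k=\mathbb E[e^k\mid\mathcal F_k]$;

(c) $\mathbb E\big(\sum_{k=s}^{t-1}\chi_k\|e^k\|\big)^2\le C(t-s)/s^2$ for $k_0\le s<t\le4s$, where $\chi_k=1$ if the segment $[q^k,q^{k+1}]$ meets a wall and $\chi_k=0$ otherwise.

Put $\tilde e^k=e^k-\bar e^k$ and $\ell=\sqrt{t-s}/s$, and let sums run over $s\le k<t$ with $t\le4s$. By (a), (b) and orthogonality of martingale increments, the quantities

$$\Big(\sum\|e^k\|^2\Big)^{1/2},\quad\Big(\sum\|\tilde e^k\|^2\Big)^{1/2},\quad\sum\|\bar e^k\|,\quad\sum c_ke^k\tag{6}$$

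have $L^2$ norm at most $C\ell$. Here the $c_k\in[-1,1]$ are any $\mathcal F_k$-measurable weights.

**Lemma 2.** Assumption 2 holds in each of the following cases.

(a) The estimate is the mean of $k$ i.i.d. measurements in $\mathcal P$ with mean $\bar p$ and covariance $\Sigma\succ0$. The walls are arbitrary.

(b) There are no walls, and $p^k$ is the projection onto $\mathcal P$ of the least squares estimate from the observations $R_i\bar p+n_i$, $i\le k$. The matrices $R_i$ are uniformly bounded and $\mathcal F_{i-1}$-measurable. The $n_i$ are martingale differences with bounded second moments. The matrices $G_k=\sum_{i\le k}R_i^\top R_i$ satisfy $\liminf_k\lambda_{\min}(G_k)/k>0$ a.s.

*Proof.* (a) Take $q^k=p^k$. Then $\|e^k\|\le\operatorname{diam}(\mathcal P)/k$, $\bar e^k=-\delta^k/(k+1)$ and $\mathbb E\|\delta^k\|^2\le C/k$. Only the wall condition remains, and we use a discrete form of Tanaka's local time argument.

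Let $Y_k$ be the signed distance from $p^k$ to one wall, let $U_k=Y_{k+1}-Y_k$, and put $h=\operatorname{diam}(\mathcal P)/s$. For $s\le k<t$ we have $|U_k|\le h$, and the segment meets the wall only if $I_k:=\mathbf 1\{|Y_k|\le h\}=1$. Let $\psi$ be a convex function whose derivative is the projection onto $[-2h,2h]$. Then

$$I_kU_k^2\le2\big(\psi(Y_{k+1})-\psi(Y_k)-\psi'(Y_k)U_k\big).$$

Summing, and using $|\psi'|\le2h$ and (6), gives $\|\sum I_kU_k^2\|_{L^2}\le C\sqrt{t-s}/s^2$.

Replacing $U_k^2$ by $\mathbb E[U_k^2\mid\mathcal F_k]$ changes this sum by a martingale of $L^2$ norm at most $h^2\sqrt{t-s}$. Since $\mathbb E[U_k^2\mid\mathcal F_k]\ge\lambda_{\min}(\Sigma)/(4s)^2$, we obtain $\|\sum I_k\|_{L^2}\le C\sqrt{t-s}$. Multiplying by $h$ and summing over the walls proves the wall condition.

(b) Put $V_k=\sum_{i\le k}R_i^\top n_i$. Then $\mathbb E\|V_k\|^2\le Ck$, and $V_k/k\to0$ a.s. by the martingale strong law. The unprojected estimate $\bar p+G_k^{-1}V_k$ therefore converges to $\bar p$ and eventually equals $p^k$. Its increment is

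$$G_{k+1}^{-1}R_{k+1}^\top\big(n_{k+1}-R_{k+1}G_k^{-1}V_k\big).$$

Choose $c>0$ and $k_0$ such that, with probability at least $1-\epsilon$, the projection is inactive and $G_k\succeq ckI$ for all $k\ge k_0$. Set $q^{k_0}=p^{k_0}$, and let $e^k$ be the displayed increment multiplied by $\mathbf 1\{G_k\succeq ckI\}$. Since $G_{k+1}\succeq G_k$ and $G_{k+1}$ is $\mathcal F_k$-measurable,

$$\|\bar e^k\|\le C\|V_k\|/k^2,\qquad\|\tilde e^k\|\le C\|n_{k+1}\|/k.$$

The required bounds follow. □

The next lemma is a standard Lyapunov robustness argument. It needs only consistency of the estimates.

**Lemma 3.** Let Assumption 1 hold. Then (1) has a saddle point for all $p$ near $\bar p$. If $p^k\to\bar p$, then $\mathbf{dist}(v^k,F)\to0$ and, for all large $k$,

$$|\mathrm{obj}^k-\mathrm{opt}(p^k)|\le C\|d^k\|.\tag{7}$$

*Proof.* For $r>0$, the set $F_r=\{v\mid\mathbf{dist}(v,F)\le r\}$ is compact and convex. Firm non-expansiveness gives

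$$\mathbf{dist}(T_{\bar p}v,F)^2\le\mathbf{dist}(v,F)^2-\|d(v,\bar p)\|^2,$$

so $\mathbf{dist}(T_{\bar p}v,F)<r$ on $F_r$. By compactness and continuity, there is $c>0$ such that $\mathbf{dist}(T_pv,F)\le r-c$ for $v\in F_r$ and $p$ near $\bar p$. Brouwer's theorem gives a fixed point of $T_p$ in $F_r$.

Comparing an arbitrary $v$ with its projection onto $F_r$, non-expansiveness gives

$$\mathbf{dist}(T_pv,F)\le\max\{\mathbf{dist}(v,F),r\}-c.$$

Hence $v^k$ eventually enters $F_r$ and stays there, for every $r$.

Let $(x^\circ,\lambda^\circ)$ be a saddle point at $p^k$ corresponding to a fixed point in $F_1$. The subgradient inequalities at this point and at (4) give

$$-\langle\lambda^\circ,d^k\rangle\le\mathrm{obj}^k-\mathrm{opt}(p^k)\le-\big\langle\lambda^k+(x^k-x^\circ)/\gamma,\ d^k\big\rangle.$$

The vectors multiplying $d^k$ are bounded, which proves (7). □

By continuity, Lemma 3 also gives $d^k\to0$, $\mathbf{dist}(z^k,\mathcal X^*)\to0$ and $\mathbf{dist}(\lambda^k,\Lambda^*)\to0$. We can now state the main result.

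**Theorem 4.** Let Assumptions 1 and 2 hold. For any $\gamma>0$ and any initial point, the error

$$\mathcal E_k:=\|x^k-z^k\|+|\mathrm{obj}^k-\mathrm{opt}(p^k)|$$

of the iteration (3) satisfies:

(i) $\mathcal E_k=O_P(k^{-1/2})$;

(ii) $\mathcal E_k=o_P(k^{-1/2})$, provided that $f$ and $g$ are both conservative, or $\mathcal X^*$ is a singleton, or $\Lambda^*$ is a singleton.

*Proof.* The proof has four parts. The first bounds the changes in $d^k$. The second shows that a large residual which changes so slowly would carry the iterates out of a bounded set. The last two refine this by showing that the iterates typically move very little in $\sqrt k$ steps.

Compare two points $(v,p)$ and $(v',p')$, with $z,y,x$ defined from each as in (3). We have $\xi_g=z$, $\sigma_g=v-z$, $\xi_f=x$ and $\sigma_f=2z-v-x$. Expanding the inner products and applying (5) gives

$$\begin{aligned}
\langle\Delta v,\Delta d\rangle+\|\Delta d\|^2&=-\langle\Delta\sigma_g,\Delta\xi_g\rangle-\langle\Delta\sigma_f,\Delta\xi_f\rangle\\
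&\le\langle\Delta p,\Omega(v,p;v',p')\rangle,
\end{aligned}\tag{8}$$

where $\Omega=\omega_g((v,p),(v',p'))+\omega_f((y,p),(y',p'))$. The map $\Omega$ vanishes when the two points coincide. It is Lipschitz on bounded sets when the parameters stay in one component of the complement of the walls.

Fix $\epsilon>0$, and take $k_0$ and $(q^k)$ from Assumption 2. By Lemma 3 there is $R$ with $\mathbb P(\sup_k\|v^k\|\le R)\ge1-\epsilon$. Let $\tau$ be the first $k\ge k_0$ at which $q^k\ne p^k$ or $\|v^k\|>R$. This is a stopping time with $\mathbb P(\tau=\infty)\ge1-2\epsilon$. For $k\ge k_0$, define the bounded variables

$$r_k=\|d^k\|\,\mathbf 1\{k<\tau\},\qquad a_k=\|d^{k+1}-d^k\|\,\mathbf 1\{k+1<\tau\}.$$

Constants below may depend on $\epsilon$. Since $\epsilon$ is arbitrary, (7) reduces (i) to boundedness of $k\,\mathbb Er_k^2$, and (ii) to $k\,\mathbb Er_k^2\to0$.

*Part I (an energy inequality):* We show that, for $k_0\le s<t\le4s$,

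$$\mathbb E\Big[\max_{s\le k\le t}r_k^2+\sum_{k=s}^{t-1}a_k^2\Big]\le C\Big(\mathbb Er_s^2+\frac{t-s}{s^2}\Big).\tag{9}$$

Let $H_k=2\Omega(v^k,p^k;v^{k+1},p^k)$ if $k<\tau$ and $p^k$ is on no wall, and let $H_k=0$ otherwise. Since $v^{k+1}$ is $\mathcal F_k$-measurable, so is $H_k$. Also $\|H_k\|\le Cr_k$. We claim that, when $k+1<\tau$,

$$r_{k+1}^2+a_k^2\le r_k^2+\langle H_k,e^k\rangle+C\|e^k\|^2+Cr_k\chi_k\|e^k\|.\tag{10}$$

With $e^k=0$, this is the familiar monotonicity of the residual (He and Yuan, 2015; Davis and Yin, 2016).

If $\chi_k=0$, apply (8) to consecutive iterates. As $\Delta v=d^k$, twice the left side equals $r_{k+1}^2-r_k^2+a_k^2$. Twice the right side is at most $\langle H_k,e^k\rangle+C\|e^k\|^2$, because $\Omega$ is Lipschitz.

If $\chi_k=1$, put $\hat d=d(v^{k+1},p^k)$. Applying (8) with $\Delta p=0$ gives $\|\hat d\|^2+\|\hat d-d^k\|^2\le r_k^2$. Now (10) follows from $\|d^{k+1}-\hat d\|\le C\|e^k\|$ and $|\langle H_k,e^k\rangle|\le Cr_k\|e^k\|$.

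Let $\rho=\max_{s\le k\le t}r_k$, and let $M_j=\sum_{k=s}^{j-1}\langle H_k,\tilde e^k\rangle$, which is a martingale. Summing (10) up to each $j\le t$ with $j<\tau$ shows that both $\rho^2$ and $\sum a_k^2$ are at most

$$r_s^2+\max_{s\le j\le t}|M_j|+C\sum\|e^k\|^2+C\rho\sum\big(\|\bar e^k\|+\chi_k\|e^k\|\big).$$

The inequality of Davis (1970) states that $\mathbb E\max_j|M_j|\le C\,\mathbb E(\sum_j|M_{j+1}-M_j|^2)^{1/2}$ for a martingale starting at zero. Here it gives

$$\mathbb E\max_j|M_j|\le C\,\mathbb E\Big[\rho\Big(\sum\|\tilde e^k\|^2\Big)^{1/2}\Big].$$

By the Cauchy-Schwarz inequality, (6) and Assumption 2(c),

$$\mathbb E\Big[\rho^2+\sum a_k^2\Big]\le2\,\mathbb Er_s^2+C\ell^2+C\ell\,(\mathbb E\rho^2)^{1/2}.$$

Since $\mathbb E\rho^2$ is finite, Young's inequality gives (9).

*Part II (proof of (i)):* Let $K$ run through large powers of two, and put $S_K=\sum_{k=K}^{2K-1}\mathbb Er_k^2$. Taking $t=4K$ in (9) and averaging over $K\le s\le3K/2$ gives

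$$\mathbb E\sum_{k=3K/2}^{4K-1}a_k^2\le\frac{C(S_K+1)}K.\tag{11}$$

We combine this with a discrete interpolation inequality of Landau-Kolmogorov type. Fix $\eta\in(0,1]$ and let $N=\lceil\eta\sqrt K\rceil$, so that $N\le\min\{2\eta\sqrt K,K/2\}$ for large $K$. Since $d^j=v^{j+1}-v^j$,

$$Nd^k=v^k-v^{k-N}+\sum_{j=k-N}^{k-1}(d^k-d^j).$$

Consequently,

$$r_k^2\le\frac2{N^2}\|v^k-v^{k-N}\|^2\,\mathbf 1\{k<\tau\}+2N\sum_{j=k-N}^{k-1}a_j^2.$$

Summing over $2K\le k<4K$ and using (11), we obtain

$$S_{2K}\le2\eta^{-2}\,\mathbb EW_K+C_0\eta^2(S_K+1),\tag{12}$$

where $C_0$ does not depend on $\eta$ and

$$W_K:=\frac1K\sum_{k=2K}^{4K-1}\|v^k-v^{k-N}\|^2\,\mathbf 1\{k<\tau\}\le8R^2.$$

Choosing $\eta$ with $C_0\eta^2\le1/2$ shows that $S_K$ is bounded.

To pass to individual iterates, fix $\theta\in(0,1/2]$ and let $K\le k<2K$. Take $t=k$ in (9) and average over $(1-\theta)k\le s<k$. For large $k$ this gives

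$$k\,\mathbb Er_k^2\le C\big(\theta^{-1}(S_{K/2}+S_K)+\theta\big),\tag{13}$$

with $C$ independent of $\theta$. This proves (i).

*Part III ($\mathbb EW_K\to0$ for each fixed $\eta$, under the hypothesis of (ii)):* The variables $W_K$ are bounded and vanish eventually on $\{\tau<\infty\}$. It therefore suffices to prove convergence in probability on $\{\tau=\infty\}$. Fix a path in this event with $p^k\to\bar p$.

We will construct a bounded sequence $\zeta^k=(v^k,m^k)$, numbers $\epsilon_k\ge0$ tending to zero, and a function $\Phi$ with $\Phi(\bar p,\cdot)=0$. On bounded sets, $\Phi$ will satisfy

$$\begin{aligned}
|\Phi(p,\zeta)-\Phi(p',\zeta)|&\le C\|p-p'\|,\\
|\Phi(p,\zeta)-\Phi(p,\zeta')|&\le C\|p-\bar p\|\|\zeta-\zeta'\|.
\end{aligned}\tag{14}$$

For every cluster point $\zeta^*=(v^*,m^*)$ of $(\zeta^k)$ and every $k\ge k_0$, it will also satisfy

$$\langle v^k-v^*,d^k\rangle+\|d^k\|^2\le\Phi(p^k,\zeta^k)-\Phi(p^k,\zeta^*)+\epsilon_k\|\delta^k\|.\tag{15}$$

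Note that $v^*\in F$ by Lemma 3.

Suppose first that both families are conservative. Take

$$m^k=\mu_g(v^k,p^k)+\mu_f(y^k,p^k),\qquad\Phi(p,(v,m))=\langle p-\bar p,m\rangle,\qquad\epsilon_k=0.$$

Apply (8) to iterates $j$ and $k$, and let $j\to\infty$ along a subsequence with $\zeta^j\to\zeta^*$. Since $d^j\to0$, the limit is (15).

Suppose next that $\mathcal X^*=\{x^*\}$. For either family, $\xi(\cdot,p)$ is non-expansive and is the gradient of a convex function (Bauschke and Combettes, 2017). We may take this function to be

$$\Psi_p(y)=\int_0^1\langle\xi(ty,p),y\rangle\,dt.$$

The difference $E_p=\Psi_p-\Psi_{\bar p}$ satisfies bounds of the form (14), because $\xi$ is Lipschitz in $p$.

Every convex $\Psi$ with 1-Lipschitz gradient obeys

$$\Psi(a)\ge\Psi(b)+\langle\nabla\Psi(b),a-b\rangle+\tfrac12\|\nabla\Psi(a)-\nabla\Psi(b)\|^2$$

(Nesterov, 2004, Theorem 2.1.5). To compare $(y^*,\bar p)$ with $(y,p)$, add this inequality for $\Psi_p$ at $(a,b)=(y^*,y)$ to the one for $\Psi_{\bar p}$ at $(a,b)=(y,y^*)$. Up to sign, both gradient differences are within $C\|p-\bar p\|$ of $\Delta\xi$. Using $\Delta y=\Delta\xi+\Delta\sigma$, we obtain

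$$\langle\Delta\sigma,\Delta\xi\rangle\ge E_p(y)-E_p(y^*)-C\|p-\bar p\|\|\Delta\xi\|.\tag{16}$$

Take $m^k=y^k$ and $\Phi(p,(v,y))=-E^g_p(v)-E^f_p(y)$. By continuity, $m^*$ is the value of $y$ at $(v^*,\bar p)$. Substituting (16) for both families into the equality in (8) gives (15), with

$$\epsilon_k=C(\|z^k-x^*\|+\|x^k-x^*\|)\to0.$$

Finally, suppose that $\Lambda^*=\{\lambda^*\}$. The map $\sigma(\cdot,p)$ is also a non-expansive gradient of a convex function, so the same argument applies with $\xi$ and $\sigma$ exchanged. The error terms now contain $\Delta\sigma_g=\gamma(\lambda^k-\lambda^*)$ and $\Delta\sigma_f=-\gamma(\lambda^k-\lambda^*)-d^k$, which both tend to zero. This completes the construction in all three cases.

Let $\mathcal Z$ be the set of cluster points of $(\zeta^k)$. As the sequence is bounded,

$$\kappa_K:=\sup_{k\ge K}\big(\mathbf{dist}(\zeta^k,\mathcal Z)+\epsilon_k\big)\to0.$$

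Put $\varphi_k=\Phi(p^k,\zeta^k)$ and $D_K=\sup_{k\ge K}\|\delta^k\|$, so that $|\varphi_k|\le CD_K$ for $k\ge K$. For $s\ge K$, choose $\zeta^*\in\mathcal Z$ nearest to $\zeta^s$. The increment $\|v^{k+1}-v^*\|^2-\|v^k-v^*\|^2$ is at most twice the left side of (15). By (14), for $k\ge s$ it is therefore at most

$$2(\varphi_k-\varphi_s)+C\|p^k-p^s\|+C\kappa_KD_K.$$

Summing $N$ such increments, and using $\|v^s-v^*\|\le\kappa_K$, gives

$$\|v^{s+N}-v^s\|^2\le4\kappa_K^2+CN\kappa_KD_K+\sum_{i=0}^{N-1}\Big(4(\varphi_{s+i}-\varphi_s)+C\|p^{s+i}-p^s\|\Big).$$

Now sum over $2K-N\le s<4K-N$. For each $i$, the sum of $\varphi_{s+i}-\varphi_s$ telescopes, leaving at most $2N$ terms. Hence

$$W_K\le C\Big(\kappa_K^2+N\kappa_KD_K+\frac{N^2D_K}K+\frac1K\sum_s\sum_{i<N}\|q^{s+i}-q^s\|\Big).\tag{17}$$

On $\{\tau=\infty\}$ we have $\delta^k=-\sum_{j\ge k}e^j$ almost surely. Doob's inequality and Assumption 2(a),(b) give $D_K=O_P(K^{-1/2})$ on this event. Since $N=O(\sqrt K)$, the first three terms of (17) tend to zero in probability. By (6), the last term has expectation at most $CN^{3/2}/K=O(K^{-1/4})$. Thus $\mathbb EW_K\to0$.

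*Part IV (proof of (ii)):* By Part III and (12),

$$\limsup_KS_K\le C_0\eta^2\big(1+\sup_KS_K\big)$$

for every $\eta\in(0,1]$. The supremum is finite by Part II, so $S_K\to0$. Then (13) gives $\limsup_kk\,\mathbb Er_k^2\le C\theta$ for every $\theta\in(0,1/2]$. This proves (ii). □

**Corollary 5.** Let the hypotheses of Theorem 4(ii) hold.

(a) Suppose that $\sqrt k\,\delta^k\Rightarrow Z$, and that $\mathrm{opt}$ is Lipschitz near $\bar p$ and directionally differentiable at $\bar p$. Then

$$\sqrt k\,\big(\mathrm{obj}^k-\mathrm{opt}(\bar p)\big)\Rightarrow\mathrm{opt}'(\bar p;Z),$$

which is also the limit of $\sqrt k\,(\mathrm{opt}(p^k)-\mathrm{opt}(\bar p))$. The conditions on $\mathrm{opt}$ are automatic for (2) with fixed $g$.

(b) Let $\mathcal X(p)$ be the solution set of (1). Suppose that, for $(p,d)$ near $(\bar p,0)$, every solution of

$$\min_{x,z}\ \{f_p(x)+d^\top x/\gamma+g_p(z)\mid x-z=d\}\tag{18}$$

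satisfies $\mathbf{dist}(z,\mathcal X(p))\le C\|d\|$. Then $\mathbf{dist}(z^k,\mathcal X(p^k))=o_P(k^{-1/2})$.

*Proof.* (a) In finite dimensions, the hypotheses give

$$\mathrm{opt}(\bar p+\delta)=\mathrm{opt}(\bar p)+\mathrm{opt}'(\bar p;\delta)+o(\|\delta\|),$$

where the directional derivative is continuous and positively homogeneous. This yields the limit for exact re-solving, as in Shapiro (1991). Theorem 4(ii) transfers it to $\mathrm{obj}^k$. For (2) with fixed $g$, the function $\mathrm{opt}$ is convex, and it is finite near $\bar p$ by Lemma 3. It is therefore locally Lipschitz and directionally differentiable there.

(b) By (4), the pair $(x^k,z^k)$ solves (18) with $(p,d)=(p^k,d^k)$. □

**Remark 6.** The hypothesis of Corollary 5(b) holds for (2) if $Q\succ0$ and $g$ is a fixed convex quadratic plus the indicator of a polyhedron. Problem (18) is then a strictly convex multi-parametric quadratic program, so its solution is Lipschitz on the set of feasible $(p,d)$. Neither strict complementarity nor uniqueness of the multipliers is required.

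**Remark 7.** Pan and Cannon (2023) pair our $x^k$ with $z^{k+1}$. For fixed $g$ we have $\|z^{k+1}-z^k\|\le\|d^k\|$, and (4) gives

$$|g(z^{k+1})-g(z^k)|\le\max\{\|\lambda^k\|,\|\lambda^{k+1}\|\}\|d^k\|.$$

Theorem 4 therefore holds with their pairing as well.

## 4. EXAMPLES

In the resource allocation problem of Pan and Cannon (2023), $f_p$ is the indicator of $\{\sum_ix_i=p\}$ and $g$ is a convex quadratic on a box. The true demand lies strictly between the smallest and largest total supply, so Assumption 1 holds, and both families are conservative. Their Model 3 is covered by Lemma 2(a). Theorem 4(ii) thus proves the tracking seen in their simulation, with an error of smaller order than that of the estimate.

The next two examples show that neither Assumption 2(b) nor the extra hypothesis of Theorem 4(ii) can be dropped. Both use $\gamma=1$ and $\bar p=0$.

**Proposition 8.** There is a problem satisfying Assumption 1, with conservative families, no walls and a unique primal solution, and a deterministic sequence with $\delta^k=O(k^{-1/2})$ and $p^{k+1}-p^k=O(1/k)$, for which $\limsup_k\sqrt k\,\mathcal E_k>0$.

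*Proof.* Take $\mathcal P=[-1,1]$, $f_p=\mathcal I_{\{p\}}$ and $g(z)=|z|$, so that $\mathcal X^*=\{0\}$ and $\Lambda^*=[-1,1]$. Let

$$v^1=\sin1,\qquad p^k=\sin\sqrt{k+1}-\sin\sqrt k.$$

By induction, $v^k=\sin\sqrt k$, $z^k=0$ and $x^k=p^k$. Hence $\mathrm{obj}^k=0$ and $\mathcal E_k=2|p^k|$. All the claims follow from $p^k=\cos(\sqrt k)/(2\sqrt k)+O(1/k)$. □

Theorem 4(ii) therefore cannot be derived from the orders of magnitude of the estimation errors and their increments alone.

The second example uses the fact that Douglas-Rachford splitting for two lines is a damped rotation (Bauschke et al., 2014). Estimating the slope of one line produces an angle of order $k^{-1/2}$, at which the damping is too weak to remove the incoming noise.

**Proposition 9.** There is a polyhedral problem in $\mathbb R^2$ with one estimated equality constraint, satisfying Assumptions 1 and 2 with a sample mean estimator, for which $\|x^k-z^k\|$ is not $o_P(k^{-1/2})$ from any initial point.

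*Proof.* Let $p=(\alpha,\beta)\in\mathcal P=[-\frac12,\frac12]^2$ and $c=\sqrt{1-\alpha^2}$, and set

$$f_p=\mathcal I_{\{-\alpha x_1+cx_2=\beta\}},\qquad g(z)=\mathcal I_{[-1,1]}(z_1)+|z_2|.$$

Then $\mathcal X^*=[-1,1]\times\{0\}$ and $\Lambda^*=\{0\}\times[-1,1]$. Let $p^k=(\alpha_k,\beta_k)$ be the mean of $k$ independent uniform samples from $\mathcal P$. Lemmas 1 and 2 verify the assumptions.

Put $u=v-z$. The components of $d(v,p)$ along the orthonormal vectors $(c,\alpha)$ and $(-\alpha,c)$ are

$$-(cu_1+\alpha u_2)\qquad\text{and}\qquad\beta+\alpha z_1-cz_2.$$

On the square $[-1,1]^2$ we have $z=(v_1,0)$ and $u=(0,v_2)$. Identifying $\mathbb R^2$ with $\mathbb C$, it follows that on the square

$$d(v,p)=\mathrm i(c+\mathrm i\alpha)(\alpha v+\beta).\tag{19}$$

Outside the square, $\|d(v,p)\|\ge\alpha-|\beta|$ whenever $\alpha>0$. The first component gives this bound if only $|v_2|$ exceeds one, or if both $|v_1|$ and $|v_2|$ exceed one and $v_1v_2>0$. The second component gives it in the remaining cases.

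Suppose that $\sqrt k\,d^k\to0$ in probability. For $K\le k\le2K$, put $\pi_k=\sqrt K\,p^k$ and $\rho_k=\sqrt K\|d^k\|$. Choose a smooth non-zero $\psi\ge0$ supported within distance $1/10$ of $(1,0)$. Choose a smooth radial $\phi\ge0$ on $\mathbb C$, supported in $\{|w|\le1/5\}$ and equal to $|w|^2$ near zero. Let $\Theta_k=\psi(\pi_k)\phi(\rho_k)$. We claim that, for $K\le k<2K$,

$$\mathbb E[\Theta_{k+1}-\Theta_k\mid\mathcal F_k]\ge\frac1K\Big(\frac{\psi(\pi_k)}{48}-C\min\{\rho_k,1\}\Big)-CK^{-3/2}.\tag{20}$$

If $\psi(\pi_k)=0$ or $\rho_k>1/5$, then $\Theta_k=0$, and (20) holds when $C$ is large enough.

Otherwise $\sqrt K(\alpha_k-|\beta_k|)\ge4/5>\rho_k$, so $v^k$ lies in the square. By (19), the number $w_k:=\sqrt K(\alpha_kv^k+\beta_k)$ has modulus $\rho_k$. This implies $|v^k|\le1/3$, so $v^{k+1}$ also lies in the square. Writing $c_k=\sqrt{1-\alpha_k^2}$, another use of (19) gives $\rho_{k+1}=|w_k+\vartheta_k|$, where

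$$\vartheta_k=(c_k-1)w_k+\sqrt K(c_k-\mathrm i\alpha_k)\big((\alpha_{k+1}-\alpha_k)v^{k+1}+\beta_{k+1}-\beta_k\big).$$

The pair $(\pi_{k+1}-\pi_k,\vartheta_k)$ has norm $O(K^{-1/2})$ and conditional mean $O(1/K)$. The coordinates of a sample are independent with variance $1/12$, so $\mathbb E[|\vartheta_k|^2\mid\mathcal F_k]\ge1/(48K)$.

The function $\psi(\pi)\phi(w)$ has gradient $O(|w|)$, Hessian $\operatorname{diag}(0,2\psi(\pi)I)+O(|w|)$, and bounded third derivatives. Taylor's theorem now gives (20).

Taking expectations in (20) and summing, we find

$$\mathbb E\Theta_{2K}\ge\frac1{48K}\sum_{k=K}^{2K-1}\mathbb E\psi(\pi_k)-o(1).$$

The left side tends to zero by hypothesis. By the central limit theorem, the right side tends to $\frac1{48}\int_1^2\mathbb E\psi(Z/\sqrt t)\,dt>0$, where $Z\sim N(0,I/12)$. This is a contradiction. □

In particular, the rate in Theorem 4(i) cannot be improved under Assumptions 1 and 2 alone.

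## 5. CONCLUSIONS

For regular convex problems with a non-empty bounded saddle point set, and estimators satisfying Assumption 2, one ADMM iteration per measurement keeps the residual and the objective gap to the re-solved problem at $O_P(k^{-1/2})$. With conservative parameter dependence, or a unique primal or dual solution, both are $o_P(k^{-1/2})$. In those cases, solving each problem exactly would not change the first-order asymptotics of the objective.

These guarantees are asymptotic and hold in probability. Conclusions about the decision variables need the additional stability in Corollary 5(b), and unbounded multiplier sets are not covered. Finite-sample versions would be useful for stopping rules. Since Parts I and II of the proof rely only on bounded iterates, Lipschitz parameter dependence and inequality (8), they may also serve for other firmly non-expansive solvers.

## REFERENCES

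Aybat, N.S., Ahmadi, H., and Shanbhag, U.V. (2022). On the analysis of inexact augmented Lagrangian schemes for misspecified conic convex programs. *IEEE Transactions on Automatic Control*, 67(8), 3981–3996.

Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., and Wang, X. (2014). The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185, 63–79.

Bauschke, H.H. and Combettes, P.L. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition.

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E.N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1), 3–20.

Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM Journal on Control and Optimization*, 62(1), 191–219.

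Dall'Anese, E., Simonetto, A., and Bernstein, A. (2019). On the convergence of the inexact running Krasnosel'skii–Mann method. *IEEE Control Systems Letters*, 3(3), 613–618.

Davis, B. (1970). On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8, 187–190.

Davis, D., Drusvyatskiy, D., and Jiang, L. (2023). Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.

Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 115–163. Springer.

Dey, N.K., Ahmadi, M.M., Yazdandoost Hamedani, E., and Jalilzadeh, A. (2026). On the analysis of misspecified variational inequalities with nonlinear constraints. arXiv:2602.00448.

Duchi, J.C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49(1), 21–48.

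Eckstein, J. and Bertsekas, D.P. (1992). On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55, 293–318.

He, B. and Yuan, X. (2015). On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik*, 130, 567–577.

Jiang, H. and Shanbhag, U.V. (2016). On the solution of stochastic optimization and variational problems in imperfect information regimes. *SIAM Journal on Optimization*, 26(4), 2394–2429.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pan, Z. and Cannon, M. (2023). Optimisation with parametric uncertainty: an ADMM approach. *IFAC-PapersOnLine*, 56(2), 1932–1936.

Polyak, B.T. and Juditsky, A.B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4), 838–855.

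Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30, 169–186.

Yang, T., Jiang, T., Chi, Y., Cutkosky, A., and Xiao, L. (2026). Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543.
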